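# Multi-task Linear Regression at Every Balancedness Level: Sharp Per-Task Rates and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ linear regression tasks, each with $n$ samples in dimension $d$ and a possibly singular design. All but an $\varepsilon$ fraction of the parameters lie in a ball of radius $\delta$. Kim (2026) bounded the prediction error of every inlier task through a balancedness constant $B$, assuming $B\varepsilon\lesssim1$, and asked whether the dependence on $B$ is tight. We show that the minimax per-task error is

$$\min\Big\{\frac dn,\ \frac{Bd}{mn}+B\delta^2+\frac{\phi(B\varepsilon)}n\Big\},\qquad \phi(x)=\begin{cases}x^2\log(e/x),&x\le1,\\ x,&x>1.\end{cases}$$

For $n\ge d\gtrsim\log m$, this holds up to constants when $B\varepsilon$ is small, and up to one logarithm in the last term otherwise. Hence transfer remains possible until $B\varepsilon$ is nearly as large as $d$. One estimator attains the rate without knowing $B$, $\varepsilon$ or $\delta$, and it retains the single-task guarantee. For small $B\varepsilon$, a polynomial-time variant improves on Kim's bound and is optimal when the noise has a common variance. For polylogarithmically large $B\varepsilon$, subexponential hardness of learning parity with noise rules out more than a polylogarithmic gain over single-task learning in polynomial time.

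## 1 Introduction

Robust multi-task learning shares data among related tasks without knowing which tasks are related. A bound on the average error can hide a few tasks that gain nothing. This paper determines what can be guaranteed to each related task.

**Problem Setup.** Task $j\in[m]$ follows a linear model with parameter $\theta_j^\star\in\mathbb R^d$ and empirical second moment matrix $\Sigma_j$. Its loss is the in-sample mean squared error (MSE), $\mathcal E_j(\theta)=\|\theta-\theta_j^\star\|_{\Sigma_j}^2$.

**Task Relatedness with Outliers.** As in Duan and Wang (2023), the parameters in an unknown inlier set $S$ are within distance $\delta$ of a common center. At most $\varepsilon m$ tasks are outliers. Kim (2026) replaced eigenvalue lower bounds by the condition $\Sigma_j\preceq B\Sigma_S$, where $\Sigma_S$ is the inlier average. If $B\lesssim\min(1/\varepsilon,m)$, his estimator satisfies, with probability $1-\kappa$,

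$$\max_{j\in S}\mathcal E_j\lesssim\Big(\frac{Bd}{mn}+\min\Big\{B\delta^2,\frac dn\Big\}+B^2\varepsilon^2\frac dn\Big)\zeta,\qquad \zeta=\log\frac{16m}{\kappa}.\tag{1}$$

It also has error $O(d\zeta/n)$ on every task.

**Relaxing the Condition on $B\varepsilon$.** Put $K=B\varepsilon$. Once $K$ exceeds a constant, outliers can hold most of the information in some directions, and the center need not be identifiable. Bound (1) then offers no gain over independent-task learning. We show that an inlier can resolve this ambiguity with its own data at a cost of about $K/n$, which can be far below $d/n$.

### 1.1 Overview of Results

**Theorem (Informal).** The terms $Bd/(mn)$ and $B\delta^2$ in (1) are unavoidable, and they can be attained without the factor $\zeta$. Below the cap $d/n$, the contamination term is as follows.

| | $K$ small | $K$ large |
|---|---|---|
| Kim (2026) | $K^2d\zeta/n$ | no transfer guarantee |
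| Upper bound (Theorem 1) | $K^2\log(e/K)/n$ | $K\zeta/n$ |
| Lower bound (Theorem 3) | $K^2\log(e/K)/n$ | $K/n$ |
| Polynomial time | optimal for common noise variance (Theorem 2) | conditionally hard once $K$ is polylogarithmic (Theorem 4) |

### 1.2 Background

The closest work besides Kim (2026) is Tian, Li and Avella Medina (2026). They show that many penalized estimators must pay $\varepsilon^2d/n$ under adversarial contamination, and they remove the factor $d$ by gradient filtering. They allow general losses and a stronger adversary than we do. However, they assume local strong convexity, and their rates match up to logarithms. The dimension-free term for well-conditioned problems is therefore theirs. Our contributions are the sharp dependence on $B$ for singular designs, the regime $K\gtrsim1$, and the computational barrier. A related limit on the outlier fraction under heterogeneity appears in robust distributed optimization (Allouah et al., 2023).

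For small $K$ we adapt known tools to unequal fixed designs. These are resilience (Steinhardt, Charikar and Valiant, 2018), spectral reweighting (Diakonikolas et al., 2019; Dalalyan and Minasyan, 2022), robust gradient steps (Prasad et al., 2020), and the selection rule of Lepski (1991).

For large $K$, the idea of letting trusted data choose among candidates comes from semi-verified learning (Charikar, Steinhardt and Valiant, 2017). Our prior on the candidates draws on progressive mixtures and PAC-Bayesian bounds (Catoni, 2004), and its update resembles that for specialists (Freund et al., 1997). The additional ingredient is that a random block of about $B\log d$ tasks covers the design of any target, so the block can stand in for that target while the prior is trained.

### 1.3 Notation

We write $\|x\|_A^2=x^\top Ax$, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve universal constants only. For $\kappa\in(0,1)$, put

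$$\zeta=\log(16m/\kappa),\qquad D=d+\log(16/\kappa),\qquad r_0^2=2d+4\zeta.$$

The function $\phi$ is as in the abstract, with $\phi(0)=0$.

## 2 Problem Setup

We observe $Y_j=X_j\theta_j^\star+\xi_j\in\mathbb R^n$ for $j\in[m]$. Designs and parameters are fixed. Define

$$V_j=X_j^\top X_j=n\Sigma_j,\qquad V_I=\sum_{k\in I}V_k,\qquad V=V_{[m]},\qquad Q_I(\beta)=\sum_{k\in I}\|Y_k-X_k\beta\|^2.$$

Let $\beta_I$ be the minimum-norm minimizer of $Q_I$. We exclude the trivial case $V=0$.

**Regularity Assumptions.** We assume $\|\Sigma_j\|\le1$. The noise entries are independent and satisfy $\mathbb Ee^{t\xi_{ji}}\le e^{t^2/2}$ for all real $t$. Let $\gamma\in[0,1]$ bound the difference between their largest and smallest variances. The value $\gamma=1$ is always valid, and $\gamma=0$ means a common, possibly unknown, variance.

**Definition 1 (Task Relatedness).** For $\varepsilon\in[0,1/2]$, the tasks are $(\varepsilon,\delta)$-related if there are $S\subseteq[m]$ and $\theta^\star$ with $|S^c|\le\varepsilon m$ and $\|\theta_j^\star-\theta^\star\|\le\delta$ for all $j\in S$.

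## 3 Methodologies

The estimator combines a shared center with a taskwise aggregate. The universal constants $c_1,C_1,C_2$ are fixed in the proofs.

**Shared Center.** Restrict to the range of $V$ and choose coordinates in which $V$ is the identity. In these coordinates, set

$$h=\max_k\|V_k\|\in[1/m,1],\qquad t_*=\lfloor c_1/h\rfloor,\qquad \psi(t)=t\sqrt{h\log\frac e{ht}},\quad\psi(0)=0.$$

For each outlier budget $t=0,\dots,t_*$, compute $\hat\beta_t$ by one of two fits.

- *Subset fit.* Among sets $T$ with $|T^c|\le t$, minimize $\max\{\|\beta_T-\beta_I\|:I\subseteq T,\ |I^c|\le2t\}$. Put $\hat\beta_t=\beta_T$ and $\Psi=\psi$.
- *Spectral fit.* Start from $\beta=0$ and repeat the following step $\lceil\log_2(2+\|Y\|)\rceil$ times, where $Y$ stacks all responses. Let $g_k=X_k^\top(Y_k-X_k\beta)$, and let $J$ index the $t$ largest values of $\|g_k\|$. Minimize $\|\sum_kq_kg_kg_k^\top\|$, to additive accuracy $1/m$, over $q\in[0,1]^m$ with $q_J=0$ and $\sum_k(1-q_k)\le2t$. Replace $\beta$ by $\beta+\sum_kq_kg_k$. The last iterate is $\hat\beta_t$. Put $\Psi(t)=\psi(t)+\min\{\sqrt{\gamma t},\,t\sqrt h\,r_0\}$.

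Let $\hat t$ be the smallest $t$ such that

$$\|\hat\beta_t-\hat\beta_{t'}\|\le4C_1\Psi(t')\quad\text{for all }t\le t'\le t_*.\tag{2}$$

The center $\hat\beta$ is $\hat\beta_{\hat t}$, mapped back to the original coordinates.

**Taskwise Aggregation.** Fix a task $j$. Put $\lambda=\log(8d)$ and $\tau=1/(4\lambda)$. We build a prior on subsets $T\subseteq[m]\setminus\{j\}$ without using $Y_j$.

- *Deletion prior $\pi^{\rm del}$.* Draw an integer $r\ge1$ with probability $2^{-r}$. Delete each task independently with probability $2^{-r}$, and let $T$ be the remainder.
- *Block priors.* Given $L\in[m]$, partition $[m]\setminus\{j\}$ into $I_0,\dots,I_L$. Each task independently enters $I_0$ with probability $1/2$ and each other block with probability $1/(2L)$. Let $\pi_0$ be uniform on the subsets of $I_0$, and define

$$\pi_i(T)=2^{-|I_i|}\sum_{R\subseteq I_i}\frac{\pi_{i-1}(T)e^{-\tau Q_R(\beta_T)}}{\sum_{T'}\pi_{i-1}(T')e^{-\tau Q_R(\beta_{T'})}},\qquad 1\le i\le L.\tag{3}$$

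The prior and the aggregate are

$$\Pi_j=\frac12\pi^{\rm del}+\frac1{2m}\sum_{L=1}^m\mathbb E_{\rm partition}\Big[\frac1L\sum_{i=0}^{L-1}\pi_i\Big],\qquad \bar\theta_j=\frac{\sum_T\Pi_j(T)e^{-Q_{\{j\}}(\beta_T)/4}\beta_T}{\sum_T\Pi_j(T)e^{-Q_{\{j\}}(\beta_T)/4}}.$$

**Safety.** Let $\operatorname{proj}_j$ be projection, in the seminorm $\|\cdot\|_{V_j}$, onto the ball $\{\theta:\|\theta-\beta_{\{j\}}\|_{V_j}\le r_0\}$.

> **Algorithm 1.** Input: the data and $\kappa$.
> 1. Compute $\hat\beta$ with the subset fit.
> 2. Compute $\tilde\theta_j=\operatorname{proj}_j(\bar\theta_j)$ for each $j$.
> 3. Return $\hat\theta_j=\hat\beta$ if $\|\hat\beta-\tilde\theta_j\|_{V_j}^2\le C_2\zeta$, and $\hat\theta_j=\tilde\theta_j$ otherwise.

> **Algorithm 2.** Input: the data, $\kappa$ and $\gamma$.
> 1. Compute $\hat\beta$ with the spectral fit.
> 2. Return $\hat\theta_j=\operatorname{proj}_j(\hat\beta)$.

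Algorithm 1 enumerates subsets and partitions and is not efficient. Algorithm 2 solves $O(m\log(2+\|Y\|))$ semidefinite programs and runs in polynomial time.

## 4 The Balancedness Assumption

We use the assumption of Kim (2026), with no upper limit on $B$.

**Assumption 1 (Balancedness).** For some $B\ge1$, every task satisfies $\Sigma_j\preceq B\Sigma_S$, where $\Sigma_S=|S|^{-1}\sum_{k\in S}\Sigma_k$.

Since $|S|\ge m/2$, it follows that

$$V_k\preceq\frac{2B}mV_S\quad\text{for all }k,\qquad h\le\frac{2B}m.\tag{4}$$

In particular $V_{S^c}\preceq2KV_S$. Thus $K$ controls the ratio of outlier information to inlier information in every direction.

## 5 Results for Linear Model

Let $c_0=c_1/2$, a universal constant.

### 5.1 In-sample MSE Bound

**Theorem 1 (In-sample MSE).** With probability at least $1-\kappa$, Algorithm 1 satisfies the following bounds simultaneously. Parts (b) and (c) assume Definition 1 and Assumption 1.

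**(a) Safety.** For every $j\in[m]$, $\mathcal E_j(\hat\theta_j)\lesssim(d+\zeta)/n$.

**(b) Transfer for every $B$.** For every $j\in S$,
$$\mathcal E_j(\hat\theta_j)\lesssim\frac{Bd}{mn}+B\delta^2+\frac{K\log(2\min\{d,m\})+\zeta}n.$$

**(c) Sharp rate for small $K$.** If $K\le c_0$, then for every $j\in S$,
$$\mathcal E_j(\hat\theta_j)\lesssim\frac{BD}{mn}+B\delta^2+\frac{\phi(K)}n.$$

**Discussion.** Part (c) replaces the factor $d\zeta$ in the contamination term of (1) by $\log(e/K)$. Part (b) removes the condition $B\lesssim1/\varepsilon$. For example, take $m=d$, $B=\sqrt d$, $\varepsilon=1/10$, $\delta=0$ and constant $\kappa$. Every inlier then has error $O(\sqrt d\log d/n)$, whereas the earlier guarantee is $O(d\log d/n)$.

### 5.2 Polynomial-Time Bound

**Theorem 2.** With probability at least $1-\kappa$, Algorithm 2 satisfies Theorem 1(a). If Definition 1 and Assumption 1 hold with $K\le c_0$, then on the same event

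$$\max_{j\in S}\mathcal E_j(\hat\theta_j)\lesssim\frac{BD}{mn}+B\delta^2+\frac{\phi(K)+\min\{\gamma K,\ K^2(d+\zeta)\}}n.$$

**Discussion.** For $\gamma=0$ this is the rate of Theorem 1(c). For $\gamma=1$ the assumptions are those of Kim (2026), and the contamination term is $O(K/n)$. Together with safety, the bound also implies (1) up to constants. Indeed, either $\varepsilon$ can be taken to be zero, or $K\ge1/m$ and $\phi(K)\lesssim K^2\zeta$. For $K>c_0$, safety alone implies (1).

### 5.3 Minimax Lower Bound

An *instance* consists of designs, parameters, a set $S$ and noise laws satisfying Section 2 and Assumption 1.

**Theorem 3.** Let $n\ge d\ge2$, $m\ge1$, $B\ge1$, $\varepsilon\in[0,1/2]$ and $\delta\ge0$. For every estimator there is an instance, with $1\in S$ and all noise variances equal to $1/2$, on which

$$\mathcal E_1(\hat\theta_1)\gtrsim\min\Big\{\frac dn,\ \frac{Bd}{mn}+B\delta^2+\frac{\phi(K)}n\Big\}$$

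with probability at least $1/10$.

**Discussion of Optimality.** Fix $\kappa<1/10$. Suppose that $d\gtrsim\log m$, or that the second term of the minimum is the smaller one. For $K\le c_0$, Theorems 1 and 3 match up to constants. For $K>c_0$, they differ by a factor $O(\log m)$ in the contamination term only.

The lower bound is a worst case over designs and noise laws. Its contamination term uses non-Gaussian noise when $K<4$. We do not claim that term is sharp for Gaussian noise, where parameter shifts can be easier to handle (Diakonikolas et al., 2025).

### 5.4 Computational Barrier

In learning parity with noise, $\mathrm{LPN}_N$, the goal is to recover $v\in\{\pm1\}^N$ from independent samples $(a,y)$. Here $a$ is a uniform subset of $[N]$. The sign $y$ equals $\chi_a(v)=\prod_{l\in a}v_l$ with probability $3/4$. The algorithm of Blum, Kalai and Wasserman (2003) takes time $2^{O(N/\log N)}$.

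**Theorem 4.** Fix $\varepsilon\in(0,1/2]$. For integers $N,M\ge1$, set

$$n=d=(N+1)M,\qquad m=\lceil(N+1)d/\varepsilon\rceil,\qquad B=5m/d,\qquad\delta=0,$$

so that $K\asymp N$. Suppose an estimator with running time $\mathcal T$ achieves

$$\mathcal E_1(\hat\theta_1)\le\frac{d}{80(N+1)n}$$

with probability at least $0.95$ on every instance with these parameters, $1\in S$ and $\gamma=0$. Then $\mathrm{LPN}_N$ can be solved with probability at least $2/3$ in time $O(N\log(2N))(\mathcal T+\mathrm{poly}(m,d))$.

**Discussion.** On these instances Theorem 1 gives error $O(K\log m/n)$.

- If LPN has no polynomial-time algorithm, take $M$ to be any fixed power of $N$. Polynomial-time estimators then cannot achieve error $o(d/(Kn))$.
- If LPN requires time $2^{N^c}$ for some $c>0$, take $M=\lceil2^{N^{c/2}}\rceil$. Then $K=\mathrm{polylog}(d)$. The minimax error is $\mathrm{polylog}(d)/n$, but polynomial-time estimators incur $d/(n\,\mathrm{polylog}(d))$.

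Thus the condition $B\lesssim1/\varepsilon$ is statistically unnecessary. Under the second hypothesis, it is necessary for substantial efficient transfer, up to polylogarithmic factors.

## 6 Conclusion

The per-task cost of contamination depends on $B$ and $\varepsilon$ through their product. It is nearly quadratic below one and nearly linear above one. We leave open the logarithmic gap for $K>c_0$, efficient estimation between constant and polylogarithmic $K$, the optimal efficient rate for unequal variances, and generalized linear models.

# Supplementary Materials

Write $s=|S^c|$, $\eta_k=\theta_k^\star-\theta^\star$ and $\Delta^2=mn\delta^2$. For $k\in S$ we have $\|\eta_k\|_{V_k}^2\le n\delta^2$, so $\sum_{k\in S}\|\eta_k\|_{V_k}^2\le\Delta^2$. Let $P_I$ project onto the column space of the stacked design of the tasks in $I$, and let $\xi_I$ be their stacked noise.

By Lemma F.1, with probability at least $1-\kappa/16$,

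$$\|\beta_{\{j\}}-\theta_j^\star\|_{V_j}=\|P_{\{j\}}\xi_j\|\le r_0\quad\text{for all }j.\tag{5}$$

On this event, $\operatorname{proj}_j$ never increases $\mathcal E_j$, and its output has error at most $4r_0^2/n$.

## A The Shared Center

Assume $K\le c_0$, so that $s\le t_*$ by (4). We use the coordinates in which $V$ is the identity. Put $A=\sqrt D+\Delta$ and $\omega(t)=ht\log(e/(ht))$, with $\omega(0)=0$. Then $\psi(t)^2=t\omega(t)$. We take $c_1\le1/12$, and no implicit constant below depends on $c_1$.

### A.1 Stability of the Inlier Noise

**Lemma A.1.** Let $a_k=X_k^\top\xi_k$ and $G=\sum_{k\in S}a_ka_k^\top$. With probability at least $1-3\kappa/16$,

$$\Big\|\sum_Sa_k\Big\|\le2\sqrt D,\qquad\|G-\mathbb EG\|\le e_0:=C(\sqrt{hD}+hD),\tag{6}$$

and, for all integers $0\le t\le t_*$ and all $w\in[0,1]^S$ with $\sum_kw_k\le2t$,

$$\Big\|\sum_Sw_ka_ka_k^\top\Big\|\lesssim hD+\omega(t),\qquad\Big\|\sum_Sw_ka_k\Big\|\lesssim\sqrt D+\psi(t).\tag{7}$$

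*Proof.* The first bound follows from $\|\sum_Sa_k\|\le\|P_S\xi_S\|$ and Lemma F.1.

Fix a unit vector $u$. The variables $z_k=\langle u,a_k\rangle$ are independent and sub-Gaussian with variance proxies $v_k=u^\top V_ku$. These satisfy $v_k\le h$ and $\sum_kv_k\le1$, so $\sum_kv_k^2\le h$. Lemma F.3 gives the second bound in (6).

For an integer $1\le t\le1/h$, set $y_0=2h\log(1/(ht))$. Since $\mathbb P(z_k^2>y)\le2e^{-y/(2v_k)}$,

$$\mathbb E\exp\frac{(z_k^2-y_0)_+}{8h}\le1+\frac{e^{-y_0/(2h)}}{4h}\int_0^\infty e^{-y/(4v_k)}\,dy=1+tv_k.$$

The product over $k$ is at most $e^t$. Hence, with probability at least $1-e^{-x}$, every $I\subseteq S$ with $|I|\le t$ satisfies

$$\sum_Iz_k^2\le ty_0+\sum_S(z_k^2-y_0)_+\le ty_0+8h(t+x).$$

Take $x=t+d\log9+\log(16/\kappa)$, and apply a union bound over $t$ and the net of Lemma F.3. This gives $\|\sum_Ia_ka_k^\top\|\lesssim hD+\omega(t)$.

Each admissible $w$ is a convex combination of indicators of sets of size at most $2t$, and $\omega(2t)\le2\omega(t)$. This proves the first bound in (7). The second follows by Cauchy–Schwarz and $ht\le1$. ∎

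For the rest of this section, assume (5)–(7). Cauchy–Schwarz gives $\|\sum_Sq_kV_k\eta_k\|\le\Delta$ for all $q\in[0,1]^S$. Therefore

$$\Big\|\sum_Sq_k(a_k+V_k\eta_k)\Big\|\lesssim A+\psi(t)\quad\text{whenever }\sum_S(1-q_k)\le2t.\tag{8}$$

### A.2 A Fixed Outlier Budget

**Proposition A.2.** There is a universal $C_1$ such that both fits satisfy $\|\hat\beta_t-\theta^\star\|\le C_1(A+\Psi(t))$ for all $s\le t\le t_*$.

*Proof for the subset fit.* If $I\subseteq S$ and $|I^c|\le2t$, then $\lambda_{\min}(V_I)\ge1-2ht\ge1/2$. By (8),

$$\|\beta_I-\theta^\star\|\lesssim A+\psi(t).\tag{9}$$

Thus the criterion at $S$, and hence at the minimizer $T$, is $O(A+\psi(t))$. This bounds $\|\beta_T-\beta_{T\cap S}\|$. Now apply (9) to $T\cap S$. ∎

*Proof for the spectral fit.* Consider one step from $\beta$ to $\beta^+$, and put $x=\theta^\star-\beta$. For inliers, $g_k=a_k+V_k(x+\eta_k)$. Writing $o=\sum_{S^c}q_kg_k$, we have

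$$\beta^+-\theta^\star=\Big(\sum_Sq_kV_k-V\Big)x+\sum_Sq_k(a_k+V_k\eta_k)+o.\tag{10}$$

The first term has norm at most $3ht\|x\|\le\|x\|/4$. The second is bounded by (8). We bound $o$ in two ways.

**Step 1: Spectral bound.** For every unit $u$,

$$\sum_S\langle u,V_k(x+\eta_k)\rangle^2\le h\sum_S\|x+\eta_k\|_{V_k}^2\le F^2,\qquad F:=\sqrt h(\|x\|+\Delta).$$

The indicator of $S\setminus J$ is feasible, so

$$\sum_{k=1}^mq_k\langle u,g_k\rangle^2\le\|G\|+2F\|G\|^{1/2}+F^2+1/m.$$

By (7) with $w=1-q$,

$$\sum_Sq_k\langle u,g_k\rangle^2\ge\lambda_{\min}(G)-C(hD+\omega(t))-2F\|G\|^{1/2}.$$

Let $\sigma_-^2\le\sigma_+^2\le1$ be the extreme noise variances. Then $\sigma_-^2V_S\preceq\mathbb EG\preceq\sigma_+^2V_S$, and the eigenvalues of $V_S$ lie in $[1-ht,1]$. Thus (6) gives

$$\|G\|\le1+e_0,\qquad\|G\|-\lambda_{\min}(G)\le\gamma+ht+2e_0.$$

Subtracting the inlier sum from the total yields

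$$\sum_{S^c}q_k\langle u,g_k\rangle^2\lesssim\gamma+\omega(t)+e_0+F+F^2+1/m.$$

By Cauchy–Schwarz, $\|o\|^2$ is at most a constant times $t$ times the right side. Since $t\sqrt h\le\psi(t)$ and $ht\le c_1$,

$$\|o\|^2\lesssim\gamma t+\psi(t)^2+D+\psi(t)(\|x\|+\Delta)+c_1(\|x\|+\Delta)^2.$$

Fix $c_1$ small enough. Young's inequality then gives

$$\|o\|\le\|x\|/4+C\big(A+\psi(t)+\sqrt{\gamma t}\big).$$

**Step 2: Norm bound.** If some outlier lies outside $J$, then $J$ contains an inlier, because $s\le t$. So every outlier with $q_k>0$ satisfies

$$\|g_k\|\le\max_{l\in S}\|g_l\|\le\sqrt h\big(r_0+\sqrt h\|x\|+\sqrt n\,\delta\big).$$

Since $t^2h\le m$, we obtain $\|o\|\le t\sqrt h\,r_0+\|x\|/4+\Delta$.

**Step 3: Iteration.** Inserting the better bound in (10) gives

$$\|\beta^+-\theta^\star\|\le\tfrac12\|\beta-\theta^\star\|+C(A+\Psi(t)).$$

By (9) and $\|\beta_S\|\le\sqrt2\|Y\|$, the initial error is $O(\|Y\|+A+\psi(t))$. Since $A\ge1$, the prescribed number of steps suffices. ∎

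### A.3 Adaptation

**Proposition A.3.** For every $j\in S$,

$$n\mathcal E_j(\hat\beta)\lesssim BD/m+Bn\delta^2+h\Psi(s)^2.$$

*Proof.* Both choices of $\Psi$ are nondecreasing, with $\Psi(1)\le2$ and $\Psi(t)\le2\Psi(t-1)$ for $t\ge2$. Let $t_0$ be the smallest $t\in[s,t_*]$ with $\Psi(t)\ge A$. If there is none, let $t_0=t_*$. In either case $\Psi(t_0)\le\max\{\Psi(s),2A\}$.

The index $t_0$ passes (2). This is trivial if $t_0=t_*$, and otherwise follows from Proposition A.2. Hence $\hat t\le t_0$, and

$$\|\hat\beta-\theta^\star\|\le4C_1\Psi(t_0)+C_1(A+\Psi(t_0))\lesssim A+\Psi(s).$$

Finally, $n\mathcal E_j(\hat\beta)\le2h\|\hat\beta-\theta^\star\|^2+2n\delta^2$ and $h\le2B/m$. ∎

## B Taskwise Aggregation

### B.1 Setup and Notation

Fix $j\in S$. Put $b=4B/m$, $S'=S\setminus\{j\}$ and $W=V_{S'}$. Assume $b\le1$ throughout this section. By (4), $W\succeq V_S/2$ and $V_k\preceq bW$ for all $k$.

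For a distribution $\pi$ on subsets, $\mathbb E_\pi$ averages over $\beta=\beta_T$ with $T\sim\pi$. Define

$$\mathcal F(\pi)=-\log\mathbb E_\pi e^{-b\|\beta-\theta^\star\|_W^2}\ge0,\qquad\Gamma=b(d+\Delta^2)+bs\lambda+\zeta.$$

For a set $R$ of tasks, write

$$H_R(\beta)=\sum_{k\in R}\|\beta-\theta_k^\star\|_{V_k}^2,$$

$$\ell_R(\beta)=Q_R(\beta)-\|\xi_R\|^2=H_R(\beta)-2\sum_{k\in R}\langle\xi_k,X_k(\beta-\theta_k^\star)\rangle.$$

We use three facts. First, for fixed $\beta$ and $0\le u\le1/4$, sub-Gaussianity gives

$$\mathbb Ee^{-u\ell_R(\beta)}\le e^{-(u-2u^2)H_R(\beta)}\le e^{-uH_R(\beta)/2}.\tag{11}$$

Second, let $\rho$ be a distribution of $\beta$ that is independent of $\xi_R$. The noise term in $\mathbb E_\rho\ell_R$ has variance proxy at most $4\mathbb E_\rho H_R$. So, with probability at least $1-e^{-\zeta}$,

$$\mathbb E_\rho\ell_R\le2\mathbb E_\rho H_R+2\zeta.\tag{12}$$

Third, if $T\subseteq S'$ and $V_T\succeq W/8$, then $\|\beta_T-\theta^\star\|_W^2\le16(\|P_T\xi_T\|^2+\Delta^2)$. For a nonrandom distribution $\rho$ on such sets, Lemma F.1 gives, with probability at least $1-e^{-\zeta}$,

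$$\mathbb E_\rho\|\beta-\theta^\star\|_W^2\lesssim d+\zeta+\Delta^2.\tag{13}$$

### B.2 Prior Mass Near the Center

**Proposition B.1 (Key Proposition).** With probability at least $1-6e^{-\zeta}$, $\mathcal F(\Pi_j)\lesssim\Gamma$.

*Proof.* Put $L=\lfloor1/(128b\lambda)\rfloor$. Since $b\ge4/m$, we have $L\le m$.

**Case 1: $L=0$.** Take $r=\lceil3+3b\lambda\rceil\lesssim b\lambda$ in the deletion prior. By Lemma F.2, the Gram matrix of the deleted inliers fails to be $\preceq W/2$ with probability at most

$$d(2e\,2^{-r})^{1/(2b)}\le de^{-\lambda}=1/8.$$

Independently, all outliers are deleted with probability $2^{-rs}$. Let $\rho$ be the law of $T$ given this $r$ and both favorable events. Then $\Pi_j\ge2^{-r(s+1)-2}\rho$. Jensen's inequality and (13) give

$$\mathcal F(\Pi_j)\lesssim b\lambda(s+1)+b(d+\zeta+\Delta^2)\lesssim\Gamma,$$

where we used $\lambda\lesssim d$.

**Case 2: $L\ge1$.** We proceed in four steps.

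**Step 1: Good partitions.** Call $T\subseteq I_0\cap S$ *covering* if $V_T\succeq W/8$. For $i\ge1$, call $R\subseteq I_i\cap S$ *covering* if $V_R\succeq W/(8L)$. Let $\alpha_i$ be the fraction of subsets of $I_i\cap S$ that are covering.

Under the random partition, a uniform subset of $I_i\cap S$ is a Bernoulli sample of $S'$. Its rate is $1/4$ for $i=0$ and $1/(4L)\ge32b\lambda$ otherwise. Lemma F.2 gives $\mathbb E_{\rm partition}(1-\alpha_i)\le1/8$.

Call a partition *good* if $\alpha_0\ge1/2$ and $\sum_{i=1}^L\alpha_i\ge L/2$. By Markov's inequality, good partitions have probability at least $1/2$. Goodness does not depend on the noise. Fix a good partition.

**Step 2: Telescoping.** Let $s_i=|I_i\setminus S|$, and let $\mathbb E_i$ average over uniform subsets $R\subseteq I_i\cap S$. Put

$$Z_i(R)=\mathbb E_{\pi_{i-1}}e^{-\tau\ell_R}.$$

In (3), keep only the subsets without outliers and apply Jensen's inequality. For every $T\subseteq I_0$, this gives

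$$\log\frac{\pi_i(T)}{\pi_{i-1}(T)}\ge-s_i\log2-\frac\tau2\ell_{I_i\cap S}(\beta_T)-\mathbb E_i\log Z_i(R).$$

Let $\rho$ be uniform on the covering subsets of $I_0\cap S$. These have $\pi_0$-mass at least $2^{-s_0-1}$. Therefore

$$\mathbb E_\rho\log(\pi_L/\pi_0)\le\log\mathbb E_\rho(\pi_L/\pi_0)\le(s_0+1)\log2.$$

Sum over $i$ and average over $\rho$. With $U=S'\setminus I_0$, we obtain

$$-\sum_{i=1}^L\mathbb E_i\log Z_i(R)\le s+1+\frac\tau2\mathbb E_\rho\ell_U.\tag{14}$$

The candidates $\beta_T$ use only the tasks in $I_0$, so they are independent of $\xi_U$. Also $H_U(\beta)\le2\|\beta-\theta^\star\|_W^2+2\Delta^2$. By (12) and (13), with probability at least $1-2e^{-\zeta}$,

$$\mathbb E_\rho\ell_U\le C(d+\zeta+\Delta^2).\tag{15}$$

**Step 3: Removing the noise.** Put $\bar Z_i(R)=\mathbb E_{\pi_{i-1}}e^{-\tau H_R/2}\le1$. The distribution $\pi_{i-1}$ and the candidates depend only on blocks before $i$. By Jensen's inequality and (11), the variable

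$$\exp\big(\mathbb E_i\log(Z_i/\bar Z_i)\big)$$

has conditional expectation at most one given those blocks. The product over $i$ therefore has expectation at most one. With probability at least $1-e^{-\zeta}$,

$$\sum_{i=1}^L\mathbb E_i\log(Z_i/\bar Z_i)\le\zeta.\tag{16}$$

For a covering $R$, the inequality $\tau/(32L)\ge b$ gives

$$\frac\tau2H_R(\beta)\ge\frac\tau4\|\beta-\theta^\star\|_{V_R}^2-\frac\tau2n\delta^2|R|\ge b\|\beta-\theta^\star\|_W^2-\frac\tau2n\delta^2|I_i|.$$

For every other $R$ we use $-\log\bar Z_i(R)\ge0$. Hence

$$-\mathbb E_i\log\bar Z_i(R)\ge\alpha_i\mathcal F(\pi_{i-1})-\frac\tau2n\delta^2|I_i|.$$

Summing and using (14)–(16), we get

$$\frac L2\min_{0\le i<L}\mathcal F(\pi_i)\lesssim s+\zeta+\tau(d+\Delta^2).$$

Now $1/L\le\min\{1,256b\lambda\}$ and $\tau/L\le64b$. So each good partition satisfies $\min_{i<L}\mathcal F(\pi_i)\le C\Gamma$ with probability at least $1-3e^{-\zeta}$.

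**Step 4: Averaging over partitions.** By Fubini's theorem and Markov's inequality, with probability at least $1-6e^{-\zeta}$, this bound holds for at least half of the good partitions by mass. These have total mass at least $1/4$. The definition of $\Pi_j$ gives

$$e^{-\mathcal F(\Pi_j)}\ge\frac{e^{-C\Gamma}}{8mL}.$$

Since $\log(8mL)\lesssim\zeta$, the claim follows. ∎

### B.3 Selection by the Target Task

**Proposition B.2.** With probability at least $1-8e^{-\zeta}$, $n\mathcal E_j(\bar\theta_j)\lesssim\Gamma$.

*Proof.* Condition on the other tasks, which fixes $\Pi=\Pi_j$ and the candidates. Write $H=H_{\{j\}}$, $\ell=\ell_{\{j\}}$ and $Z=\mathbb E_\Pi e^{-\ell/4}$.

By (11) and Markov's inequality, $\mathbb E_\Pi e^{H/8-\ell/4}\le e^\zeta$ with probability at least $1-e^{-\zeta}$. The aggregate $\bar\theta_j$ is the mean of the distribution $Z^{-1}e^{-\ell/4}\Pi$. Jensen's inequality therefore gives

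$$H(\bar\theta_j)/8\le\zeta-\log Z.$$

Let $\rho\propto e^{-H/2}\Pi$, which is independent of $\xi_j$. By Jensen's inequality and (12), with probability at least $1-e^{-\zeta}$,

$$-\log Z\le-\log\mathbb E_\Pi e^{-H/2}+\mathbb E_\rho(\ell/4-H/2)\le-\log\mathbb E_\Pi e^{-H/2}+\zeta/2.$$

Since $H(\beta)/2\le b\|\beta-\theta^\star\|_W^2+n\delta^2$, the right side is at most $\mathcal F(\Pi)+n\delta^2+\zeta/2$. Apply Proposition B.1 and $n\delta^2\le b\Delta^2$. ∎

## C Proofs of Theorems 1 and 2

Intersect (5), the event of Lemma A.1 when $K\le c_0$, and the events of Proposition B.2 for all $j\in S$ when $b\le1$. The total failure probability is at most $\kappa/16+3\kappa/16+\kappa/2<\kappa$.

**Proof of Theorem 2.** Safety follows from (5). If $K\le c_0$, then $hs\le2K\le1$. Hence

$$h\psi(s)^2=\phi(hs)\le4\phi(K),\qquad h\min\{\gamma s,s^2hr_0^2\}\lesssim\min\{\gamma K,K^2(d+\zeta)\}.$$

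Proposition A.3 gives the claimed bound for $\hat\beta$, and projection preserves it. ∎

**Proof of Theorem 1.** The estimator $\tilde\theta_j$ satisfies (a) by (5). If $b>1$, then (a) implies (b). If $b\le1$, Proposition B.2 gives, for $j\in S$,

$$n\mathcal E_j(\tilde\theta_j)\lesssim Bd/m+Bn\delta^2+K\log(8d)+\zeta.$$

Since $K\log d\le K\log m+Bd/m$, this is (b) for $\tilde\theta_j$. Both parts pass to $\hat\theta_j$ because $\|\hat\theta_j-\tilde\theta_j\|_{V_j}^2\le C_2\zeta$.

For (c), put $\mathcal R=BD/m+Bn\delta^2+\phi(K)$. By Proposition A.3 and the preceding paragraph, there is a universal $C$, independent of $C_2$, such that

$$n\mathcal E_j(\hat\beta)\le C\mathcal R,\qquad n\mathcal E_j(\tilde\theta_j)\le C(\mathcal R+\zeta).$$

Set $C_2=6C$. If $\mathcal R\le\zeta$, then $\|\hat\beta-\tilde\theta_j\|_{V_j}^2\le6C\zeta$, so the algorithm returns $\hat\beta$. If $\mathcal R>\zeta$, either output has error at most $2C\mathcal R/n$. ∎

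## D Proof of Theorem 3

**Lemma D.1.** Let $v$ be uniform on $\{\pm a\}^p$. Suppose the data depend on $v$ only through an $N(v,\sigma^2I_p)$ observation, with $0<a\le\sigma$. Then every estimator satisfies $\|\hat v-v\|^2\ge pa^2/20$ with probability at least $1/10$.

*Proof.* Each sign is estimated wrongly with probability at least $\Phi(-1)>0.15$, where $\Phi$ is the standard normal distribution function. The fraction of wrong signs is at most one, so it exceeds $0.05$ with probability at least $0.1$. ∎

It suffices to prove the bound for each of the three terms separately, capped at $d/n$. Unless specified otherwise, noise is $N(0,1/2)$, and tasks are inliers with parameter $\theta^\star$ and zero design.

**Variance Term.** Give $r=\lceil m/B\rceil$ tasks, including task 1, the second moment $I_d$. Then $\Sigma_S\succeq I_d/B$. Lemma D.1 with $p=d$ and $a^2=\sigma^2=1/(2rn)$ gives error $\gtrsim d/(rn)$.

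If $B\ge m/2$, this is of order $d/n$ and proves the theorem. Otherwise it is of order $Bd/(mn)$. From now on, assume $B<m/2$, so that $m\ge3$.

**Heterogeneity Term.** If $B<4$, take all $\Sigma_k=I_d$, with $\theta^\star=0$ and $\theta_1^\star=v$. Apply Lemma D.1 with $a^2=\min\{1/(2n),\delta^2/d\}$.

If $B\ge4$, put $p=\lfloor d/2\rfloor$ and $g=2/\sqrt B\le1$. Write $\theta=(u,w)\in\mathbb R^p\times\mathbb R^p$, ignoring any remaining coordinate. Let $\|\theta\|_{\Sigma_1}^2=\|w\|^2$. For each sign $z$, give $\lfloor(m-1)/2\rfloor\ge m/4$ other tasks the form

$$\|\theta\|_{\Sigma_k}^2=\tfrac12\|u+zgw\|^2.$$

Then $\|\Sigma_k\|\le1$ and $\|\theta\|_{\Sigma_S}^2\ge(\|u\|^2+g^2\|w\|^2)/4$. So Assumption 1 holds.

Set $\theta^\star=\theta_1^\star=(0,v)$, and give the tasks of sign $z$ the parameter $(-zgv,v)$. Their responses are pure noise, and their distance to $\theta^\star$ is $g\|v\|$. Lemma D.1 with $a^2=\min\{1/(2n),B\delta^2/(4p)\}$ gives error $\gtrsim\min\{d/n,B\delta^2\}$.

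**Contamination Term for $K\ge4$.** Put

$$r=\lceil m/B\rceil\le2m/B,\qquad p=\min\{d,\lfloor K/4\rfloor\},\qquad a^2=1/(2n).$$

Let $\Sigma_1$ project onto the first $p$ coordinates. For each $i\in[p]$ and each sign $z$, create a group of $r$ tasks with second moment $e_ie_i^\top$. This uses $2pr\le\varepsilon m\le m-1$ tasks.

For $v\in\{\pm a\}^p$, set $\theta^\star=(v,0)$. Group $(i,z)$ consists of inliers if $v_i=za$. Otherwise it consists of outliers with parameter $-\theta^\star$. Each of the first $p$ coordinates is observed by at least $r$ inliers, so Assumption 1 holds.

In group $(i,z)$, the $i$th parameter coordinate is always $za$. Thus only task 1 carries information about $v$. Lemma D.1 gives error $\gtrsim\min\{d,K\}/n$.

**Contamination Term for $0<K<4$.** Let $r=\min\{m,\lceil2m/B\rceil\}\le3m/B$. Give tasks $1,\dots,r$ a single nonzero row $\sqrt n\,e_1^\top$. Put

$$\alpha=K/100,\qquad p=\frac\alpha{1-\alpha}<\frac1{24},\qquad a^2=\tfrac12\log(1/p).$$

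Give tasks $2,\dots,r$ independent labels $0,+1,-1$ with probabilities $1-2\alpha,\alpha,\alpha$. On the nonzero row, draw the response from $N(0,\frac12-pa^2)$ for label $0$, and from $N(\pm a,\frac12)$ for label $\pm1$.

Draw an independent uniform sign $z$ and set $\theta^\star=zpa\,e_1/\sqrt n$. Declare the tasks with label $-z$ to be outliers, with parameter $-za\,e_1/\sqrt n$. Given $z$ and the outlier set, the remaining responses among tasks $2,\dots,r$ are independent with law

$$(1-p)N(0,\tfrac12-pa^2)+pN(za,\tfrac12).$$

This law has mean $zpa$ and variance $1/2$. By Lemma F.4, its centered version has variance proxy at most $\frac12+a^2/\log(1/p)=1$. So these tasks are valid inliers.

By Markov's inequality, the number of outliers exceeds $\min\{\varepsilon m,r/2\}$ with probability at most $0.08$. Otherwise Definition 1 holds. Assumption 1 then holds as well: either $r=m$ and all designs coincide, or at least $r/2\ge m/B$ inliers observe $e_1$.

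The data outside task 1 are independent of $z$. Task 1 observes $N(zpa,1/2)$ with $pa<0.06$, so every guess of $z$ errs with probability at least $0.46$. Hence on some valid instance, with probability at least $0.38$,

$$\mathcal E_1\ge p^2a^2/n\gtrsim\phi(K)/n.\qquad∎$$

## E Proof of Theorem 4

**Step 1: Encoding partial parities.** Take $M$ samples $(a_i,y_i)$. Index coordinates by $(i,t)\in[M]\times\{0,\dots,N\}$, and set

$$\theta_{i,t}^\star=2^{N-1-t}\prod_{l\in a_i,\ l\le t}v_l.$$

Each task below has one row for each $i\in[M]$ and is padded with zero rows.

| Task | Copies | Row $i$ applied to $\theta$ | Mean response |
|---|---|---|---|
| Task 1 | $1$ | $\theta_{i,N}$ | $\chi_{a_i}(v)/2$ |
| Type $0$ | $d$ | $\theta_{i,0}$ | $2^{N-1}$ |
| Type $(t,z)$, for $t\in[N]$, $z=\pm1$ | $d$ each | $\theta_{i,t}-\frac12z^{\mathbf 1\{t\in a_i\}}\theta_{i,t-1}$ | $0$ |

This uses $(2N+1)d+1\le m$ tasks. Give the rest zero designs. The $Nd\le\varepsilon m$ tasks of types $(t,-v_t)$ are outliers with parameter zero. All other tasks have parameter $\theta^\star$, which produces the stated means.

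Use $y_i$ as the response in row $i$ of task 1. Up to sign, its noise equals $1/2$ with probability $3/4$ and $-3/2$ otherwise. This law has variance $3/4$ and is 1-sub-Gaussian by Hoeffding's lemma. Generate all other noise independently from the same law. The whole input can then be constructed without knowing $v$.

**Step 2: Balancedness.** Stack the nonzero rows of type $0$ and of types $(t,v_t)$, once each. The result is $I_d-\frac12E$ for a signed shift matrix $E$ with $\|E\|\le1$. Hence $V_S\succeq(d/4)I_d$.

Every task has orthogonal rows of squared norm at most $5/4$. Thus $V_k\preceq(5/d)V_S$ and $\|\Sigma_k\|\le1$. Assumption 1 holds with $B=5m/d$.

**Step 3: Predicting a fresh parity.** Estimate $\chi_{a_i}(v)$ by the sign of coordinate $(i,N)$ of $\hat\theta_1$. Each wrong sign contributes at least $1/4$ to $n\mathcal E_1$. With probability at least $0.95$ we have $n\mathcal E_1\le M/80$, so at most $M/20$ signs are wrong. A uniformly chosen sign is therefore wrong with probability at most $0.1$.

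Given a uniform set $a$ with no label, insert it at a uniform position $i$ with a uniform label. Fill the other positions with fresh samples. For each $i$, the input has density at most $2$ with respect to the original input law. So we predict $\chi_a(v)$ with error probability at most $0.2$.

**Step 4: Recovering the secret.** We finish with the standard self-correction of parities. The sets $a$ and $a\triangle\{l\}$ are both uniform, and their parities multiply to $v_l$. Two calls therefore give $v_l$ with probability at least $0.6$. A majority over $O(\log(2N))$ independent repetitions for each $l$ recovers $v$ with probability at least $2/3$. ∎

## F Technical Lemmas

**Lemma F.1.** Let $\xi$ have independent 1-sub-Gaussian entries. Let $\rho$ be a fixed distribution on orthogonal projections $P$ of rank at most $d$. Then $\mathbb E_\rho\|P\xi\|^2\le2d+4x$ with probability at least $1-e^{-x}$.

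*Proof.* For an independent standard Gaussian vector $g$,

$$\mathbb Ee^{\|P\xi\|^2/4}=\mathbb Ee^{\langle Pg,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|Pg\|^2/4}\le2^{d/2}.$$

Apply Jensen's inequality over $\rho$ and then Markov's inequality. ∎

**Lemma F.2 (Matrix Chernoff; from Tropp, 2012, Theorem 1.1).** Let $W=\sum_kW_k$ be a sum of $d\times d$ matrices with $0\preceq W_k\preceq bW$. Let $R$ contain each index independently with probability $p$, and put $W_R=\sum_{k\in R}W_k$. Then

$$\mathbb P(W_R\not\succeq pW/2)\le de^{-p/(8b)}.$$

If $p\le1/8$, then also $\mathbb P(W_R\not\preceq W/2)\le d(2ep)^{1/(2b)}$.

**Lemma F.3 (Vershynin, 2018, Sections 2.7–2.8 and 4.2–4.4).** Let $z_k$ be independent, centered and sub-Gaussian with variance proxies $v_k$. With probability at least $1-2e^{-x}$,

$$\Big|\sum_k(z_k^2-\mathbb Ez_k^2)\Big|\le C\Big(\sqrt{x\textstyle\sum_kv_k^2}+x\max_kv_k\Big).$$

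Moreover, there is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|G\|\le2\max_{u\in\mathcal N}|u^\top Gu|$ for every symmetric $d\times d$ matrix $G$.

**Lemma F.4 (Kearns–Saul inequality; see Berend and Kontorovich, 2013).** For $0<p<1/2$, a centered Bernoulli$(p)$ variable is sub-Gaussian with variance proxy $\frac{1-2p}{2\log((1-p)/p)}$. For $p\le1/4$, this is at most $1/\log(1/p)$.
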